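# Which Singular Values Control the Reach of a Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a closed smooth $k$-dimensional submanifold of $\mathbb R^n$ with $n\ge 2k+1$, and let $\Phi$ be a linear map of rank at least $2k+1$ with singular values $\sigma_1\ge\dots\ge\sigma_n$. We show that, for almost every choice of right singular vectors, the reach of $\Phi M$ is at least a constant multiple of
$$\min\Big\{\frac{\sigma_{k+1}^2}{\sigma_1},\ \frac{\sigma_{k+2}^2}{\sigma_2},\ \dots,\ \frac{\sigma_{2k}^2}{\sigma_k},\ \sigma_{2k+1}\Big\}.$$
The constant depends on $M$ and the singular vectors, but not on the singular values. In the same setting we determine the exact order of the reach for each $M$, and show that Stiefel–Whitney classes can force individual terms to appear. For Haar-random singular vectors we prove a lower bound that is sharp in the worst case for every such spectrum and every $n$, up to factors depending on $k$, the normalized volume and the failure probability. As an application, we compute the exponential rate of the reach under products of rotation-invariant i.i.d. invertible matrices with finite logarithmic moments.

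**Keywords.** Reach, singular values, random projections, Stiefel–Whitney classes, Lyapunov exponents.

**AMS Subject Classification.** 53A07, 57R20, 57R40, 60B20, 94A12.

## 1 Introduction

Let $M\subset\mathbb R^n$ be a closed (compact and boundaryless) smooth submanifold of dimension $k\ge1$, and let $\Phi:\mathbb R^n\to\mathbb R^m$ be linear. Up to an isometry of its range,
$$\Phi=\Sigma R,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,$$
where the rows $r_1,\dots,r_n$ of $R\in O(n)$ are the right singular vectors. Eftekhari and Wakin [8] proved that
$$\operatorname{rch}(\Phi M)\ge\frac{\sigma_n^2}{\sigma_1}\operatorname{rch}(M)\quad(m=n),\qquad \operatorname{rch}(\Phi M)\ge\frac{\sigma_m^2l^2}{\sigma_1^3}\operatorname{rch}(M)\quad(m<n),\tag{1}$$
provided that $\Phi$ has rank $m$ and has lower Lipschitz constant $l>0$ on $M$.

The first bound is attained by a circle in the plane of $r_1$ and $r_n$. That circle, however, has been placed with knowledge of $\Phi$. A manifold whose position is unrelated to $\Phi$ may never feel the smallest singular values. This suggests the following problem.

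- **Question:** If the singular vectors of $\Phi$ are in general position relative to $M$, which singular values determine $\operatorname{rch}(\Phi M)$, and by what formula?

Suppose $n\ge2k+1$. Since a generic projection to $\mathbb R^{2k+1}$ embeds $M$ [24], one might guess $\sigma_{2k+1}^2/\sigma_1$. This is too pessimistic. The worst-case answer is
$$\rho(\Sigma):=\min\Big\{\sigma_{2k+1},\ \min_{1\le q\le k}\frac{\sigma_{k+q}^2}{\sigma_q}\Big\},\tag{2}$$
in which each ratio compares singular values exactly $k$ places apart.

More precisely, for every $M$ and almost every $R$ we find indices $p_q\le k+q$ and $b\le2k+1$ such that
$$\operatorname{rch}(\Sigma RM)\asymp\min\Big\{\sigma_b,\ \min_{1\le q\le k}\frac{\sigma_{p_q}^2}{\sigma_q}\Big\}$$
whenever $\Sigma R$ embeds $M$, with constants depending only on $M$ and $R$ (Theorem 4). The topology of $M$ bounds these indices from below (Proposition 5), and every manifold has an embedding for which all of them are maximal (Proposition 6). For Haar-random $R$, we also determine the worst-case dependence on $n$ and on the rest of the spectrum (Theorems 7 and 8).

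Section 2 sets up the definitions and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 gives applications. The proofs occupy the appendices.

## 2 Necessary Concepts

We write $T_x$ and $N_x$ for the tangent and normal subspaces of $M$ at $x$, $\mathrm{II}_x$ for the second fundamental form, and $\|\cdot\|$ for Euclidean and operator norms. The *reach* $\operatorname{rch}(M)$ is the supremum of the $r$ such that each point within distance $r$ of $M$ has a unique nearest point in $M$. The *normalized volume* of $M$ is
$$V(M):=\max\{1,\ \operatorname{vol}_k(M)/\operatorname{rch}(M)^k\}.$$

We say that $\Phi$ *embeds* $M$ if it is injective on $M$ and on every $T_x$. In that case Federer's characterization of the reach [9, Theorem 4.18] reads
$$\frac1{\operatorname{rch}(\Phi M)}=\sup_{x\ne y\in M}\frac{2\operatorname{dist}(\Phi(y-x),\Phi T_x)}{\|\Phi(y-x)\|^2}.\tag{3}$$
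Letting $y$ tend to $x$ along a geodesic with initial velocity $v$ gives
$$\frac1{\operatorname{rch}(\Phi M)}\ge\frac{\operatorname{dist}(\Phi\,\mathrm{II}_x(v,v),\Phi T_x)}{\|\Phi v\|^2}.\tag{4}$$

Let $R_j$ consist of the first $j$ rows of $R$, with $R_0=0$. Two configurations make (3) large.

**Definition 1 (Hooks and crossings).** For $1\le q\le k<p\le n$, a *$(p,q)$-hook* of $(M,R)$ is a triple $(x,v,\nu)$, where $x\in M$ and $v,\nu$ are unit vectors with
$$v\in T_x\cap\operatorname{span}(r_p,\dots,r_n),\qquad \nu\in N_x\cap\operatorname{span}(r_1,\dots,r_q).$$
It is *nondegenerate* if $\langle\nu,\mathrm{II}_x(v,v)\rangle\ne0$. A *$j$-crossing* is a pair $x,y\in M$ with $R_{j-1}(y-x)=0$ and $R_j(y-x)\notin R_jT_x$.

At a hook, $\Phi$ stretches a normal direction much more than a tangent direction. The name comes from Schubert calculus. The $k$-planes that admit such $v$ and $\nu$ form a Schubert variety of codimension $p-q$, whose Young diagram is a hook.

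**Definition 2 (Indices).** For $1\le q\le k$, let $p_q$ be the largest $p$ for which $(M,R)$ has a $(p,q)$-hook. Let $b$ be the least $j$ for which $R_j$ embeds $M$.

At a maximum of $\langle r_1,\cdot\rangle$ on $M$, the vector $r_1$ is normal and $R_k$ is not injective on $T_x$. So a $(k+1,1)$-hook always exists, and
$$k+1\le p_1\le\dots\le p_k\le b\le n.$$
Note that $\Sigma R$ embeds $M$ exactly when $\sigma_b>0$.

## 3 Results

We begin with three consequences of (3), proved in Appendix A.

**Proposition 3 (Basic estimates).** *Suppose that $\Phi=\Sigma R$ embeds $M$.*

*(i) If $(x,v,\nu)$ is a nondegenerate $(p,q)$-hook, then*
$$\operatorname{rch}(\Phi M)\le\frac{1}{|\langle\nu,\mathrm{II}_x(v,v)\rangle|}\cdot\frac{\sigma_p^2}{\sigma_q}.$$

*(ii) If $(x,y)$ is a $j$-crossing, then*
$$\operatorname{rch}(\Phi M)\le\frac{\|y-x\|^2}{2\operatorname{dist}(R_j(y-x),R_jT_x)}\cdot\sigma_j.$$

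*(iii) Let $h,l,l_x,L_x>0$. Suppose that $\|\Phi(y-x)\|\ge l\|y-x\|$ for all $x,y\in M$, that $\|\Phi(y-x)\|\ge l_x\|y-x\|$ when $\|y-x\|\le h$, and that $\operatorname{dist}(\Phi w,\Phi T_x)\le L_x\|w\|$ for all $w\in\mathbb R^n$. Then*
$$\operatorname{rch}(\Phi M)\ge\min\Big\{\frac{hl}2,\ \operatorname{rch}(M)\inf_{x\in M}\frac{l_x^2}{L_x}\Big\}.$$

The next theorem, proved in Appendix B, says that in general position nothing other than hooks and crossings limits the reach. It holds for all $n>k$.

**Theorem 4 (Reach in general position).** *For almost every $R\in O(n)$, we have $p_q\le k+q$ for all $q$ and $b\le2k+1$. Moreover, there are $c,C>0$, depending on $M$ and $R$, such that for every $\Sigma$ with $\sigma_b>0$,*
$$c\,\min\Big\{\sigma_b,\ \min_{q}\frac{\sigma_{p_q}^2}{\sigma_q}\Big\}\le\operatorname{rch}(\Sigma RM)\le C\,\min\Big\{\sigma_b,\ \min_{q}\frac{\sigma_{p_q}^2}{\sigma_q}\Big\}.\tag{5}$$
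*In particular, if $n\ge2k+1$ and $\sigma_{2k+1}>0$, then*
$$c\,\rho(\Sigma)\le\operatorname{rch}(\Sigma RM)\le C\,\sigma_{k+1}^2/\sigma_1 .$$

The shift by $k$ comes from a dimension count. The tangent planes of $M$ form a $k$-parameter family, so they generically avoid every Schubert variety of codimension $p-q>k$. There may be points where a tangent vector is scaled by only $\sigma_{2k}$, and points where a normal vector is scaled by $\sigma_1$. For $k\ge2$, these are different points.

A round sphere has $p_q=b=k+1$ for almost every $R$, the best possible values. Other manifolds cannot do as well, however they are embedded. Let $w_i$ and $\bar w_i$ be the tangential and normal Stiefel–Whitney classes of $M$. The following is proved in Appendix C.

**Proposition 5 (Hooks forced by topology).** *Let $1\le q\le k<p\le n$. If*
$$\sum_{i=k-q+1}^{p-q}w_i\,\bar w_{p-q-i}\ne0\quad\text{in }H^{p-q}(M;\mathbb Z/2),\tag{6}$$
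*then $p_q\ge p$ for every $R$. In particular, suppose that $k\ge2$ is a power of $2$ and that $M$ is diffeomorphic to $\mathbb{RP}^k$. Then, for almost every $R$, we have $p_q=k+q$ for $q=1,\dots,k-1$.*

For a badly embedded manifold, all the terms of (2) occur, and no choice of singular vectors avoids them. This is shown in Appendix D.

**Proposition 6 (Worst embeddings).** *Let $n\ge2k+1$. Every closed smooth $k$-manifold is diffeomorphic to some $M\subset\mathbb R^n$ with the following properties. For every $R$, we have $b\ge2k+1$ and $p_q\ge k+q$ for all $q$. There is also a constant $C$, depending only on $M$, such that $\operatorname{rch}(\Sigma RM)\le C\rho(\Sigma)$ whenever $\Sigma R$ embeds $M$.*

The constants in Theorem 4 are not explicit, and they hide a dependence on $n$. To capture it, define
$$\bar\sigma_j:=\Big(\frac1n\sum_{i=j}^n\sigma_i^2\Big)^{1/2},\qquad \bar\rho(\Sigma):=\min\Big\{\bar\sigma_{2k+1},\ \min_{1\le q\le k}\frac{\bar\sigma_{k+q}^2}{\sigma_q}\Big\}.$$
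The denominators are not averaged. Since $\sigma_j/\sqrt n\le\bar\sigma_j\le\sigma_j$, we have $\rho/n\le\bar\rho\le\rho$. The next two theorems are proved in Appendices E and F.

**Theorem 7 (Reach under random orientation).** *Let $n\ge2k+1$ and $0<\delta\le1/2$, and let $R$ be Haar distributed on $O(n)$. With probability at least $1-\delta$, the following holds simultaneously for all $\Sigma$ with $\sigma_{2k+1}>0$: the map $\Sigma R$ embeds $M$, and*
$$\operatorname{rch}(\Sigma RM)\ge c_k\Big(\frac{\delta}{V(M)}\Big)^4\,\bar\rho(\Sigma)\operatorname{rch}(M).$$
*Here $c_k>0$ depends only on $k$.*

**Theorem 8 (Sharpness for every spectrum).** *For each $k$ there are constants $V_k$ and $C_k$ with the following property. Given $n\ge2k+1$, $\Sigma$ with $\sigma_{2k+1}>0$, and $0<\delta\le1/2$, there is a smoothly embedded $k$-sphere $M\subset\mathbb R^n$ with $V(M)\le V_k$ such that, for Haar distributed $R$, with probability at least $1-\delta$,*
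$$\operatorname{rch}(\Sigma RM)\le C_k\,\delta^{-1}\,\bar\rho(\Sigma)\operatorname{rch}(M).$$

The proof of Theorem 7 replaces the dimension count by a small-ball estimate for one row and one column of a Gaussian matrix. The proof of Theorem 8 adds small bumps to a manifold from Proposition 6, so that near each hook it bends in the most harmful direction.

## 4 Discussion

The first bound in (1) is also the linear case of Federer's theorem on $C^{1,1}$ diffeomorphisms [9, Theorem 4.19]. Other work on the reach of an image treats projections onto a subspace close to the manifold [10, Lemma 3.3], or Gaussian embeddings whose target dimension tends to infinity [1]. Work on random projections of manifolds [2, 7, 13] controls the constant $l$. Taking $h=\infty$, $l_x=l$ and $L_x=\sigma_1$ in Proposition 3(iii) converts any such result into
$$\operatorname{rch}(\Phi M)\ge(l^2/\sigma_1)\operatorname{rch}(M).\tag{7}$$
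This immediate consequence of Federer's formula implies both bounds in (1), but it still has the wrong order.

For example, let $\sigma_j=\varepsilon^{j-1}$ with $\varepsilon\to0$, and fix $n\ge2k+1$ and a generic $R$.

| Quantity | Order |
|---|---|
| Bound (1) | $\varepsilon^{2n-2}$ |
| Bound (7), for $M$ as in Proposition 6 | $\varepsilon^{4k}$ |
| True reach, for $M$ as in Proposition 6 | $\varepsilon^{3k-1}$ |
| True reach, for any embedded $\mathbb{RP}^k$ with $k=2,4,8,\dots$ | $\varepsilon^{3k-1}$ or $\varepsilon^{3k-2}$ |
| True reach, for a round sphere | $\varepsilon^{2k}$ |

The closest precedent we know for (2) comes from fluid mechanics. The curvature at a fold of a material line grows at the rate $\lambda_1-2\lambda_2$, where the $\lambda_i$ are Lyapunov exponents; see Leonard [16] and Bentkamp, Drivas, Lalescu and Wilczek [3, Eq. (11)]. This corresponds to the term $\sigma_2^2/\sigma_1$ for $k=1$.

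Several of our tools are classical. The description of Stiefel–Whitney polynomials by Schubert conditions and singularities is due to Chern [5] and Thom [22], and (6) is the class of a hook. Transversality of a generic translate goes back to Thom and to Kleiman [15]. Combining nets with small-ball estimates follows Sauer, Yorke and Casdagli [21]. Small bumps were used in [8] to destroy the reach under a nonlinear map.

No term of (2) is redundant. Let the first $q$ singular values equal $1/\varepsilon$, the next $k-1$ equal $1$, and the rest equal $\varepsilon$. Then the $q$th ratio is $\varepsilon^3$, while every other term is at least $\varepsilon^2$. If instead $\sigma_1=\dots=\sigma_{2k}=1$, the minimum is $\sigma_{2k+1}$.

The results have two limitations. First, the upper bound in (5) can fail for exceptional $R$. The map $\operatorname{diag}(s,1)$ sends the curve $x_1^4+x_2^4=1$ to a convex curve whose maximal curvature, for large $s$, has order $s^{1/3}$ rather than $s$. Second, we do not claim that the dependence on $V(M)$ and $\delta$ in Theorem 7 is sharp.

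## 5 Applications to Measurements and Matrix Products

Consider a measurement operator with a prescribed spectrum and random singular vectors, and fix $k$, $\delta$ and a sufficiently large bound on $V(M)$. Theorems 7 and 8 identify $\bar\rho(\Sigma)$ as the worst-case order of $\operatorname{rch}(\Phi M)/\operatorname{rch}(M)$. For an orthogonal projection of rank $m\ge2k+1$ scaled by $\sqrt{n/m}$, this is the order $\sqrt{m/n}$ of the lower bound in [8]. For $\sigma_j=j^{-s}$ with fixed $s>1/2$, or for $\sigma_j=e^{-j}$, it is $1/n$. In these two cases (1) gives only the orders $n^{-2s}$ and $e^{-2n}$.

Widely separated singular values also arise in long matrix products, such as deep linear networks. Let $A_1,A_2,\dots$ be i.i.d. invertible $n\times n$ matrices with $\mathbb E\log^+\|A_1^{\pm1}\|<\infty$. Assume that $A_1Q$ has the same law as $A_1$ for every $Q\in O(n)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of $\Phi_t=A_t\cdots A_1$. The following is proved in Appendix G.

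**Corollary 9 (Lyapunov exponent of the reach).** *Under these assumptions, almost surely,*
$$\lim_{t\to\infty}\frac1t\log\operatorname{rch}(\Phi_tM)=\min\Big\{\lambda_b,\ \min_q\,(2\lambda_{p_q}-\lambda_q)\Big\}.$$
*The indices are those of $(M,R)$, where $R$ is a Haar distributed matrix that diagonalizes $\lim_t(\Phi_t^T\Phi_t)^{1/2t}$ with decreasing eigenvalues. If $n\ge2k+1$, the limit lies between*
$$\min\Big\{\lambda_{2k+1},\ \min_q\,(2\lambda_{k+q}-\lambda_q)\Big\}\qquad\text{and}\qquad2\lambda_{k+1}-\lambda_1 .$$
*The manifolds of Proposition 6 attain the first value, and round spheres attain the second.*

For independent $N(0,1/n)$ entries, Newman's formula [19] is $\lambda_i=\frac12[\log\frac2n+\psi(\frac{n-i+1}2)]$, where $\psi$ is the digamma function. Hence $\lambda_i=-i/(2n)+O_i(n^{-2})$. Up to $O_k(n^{-2})$, the reach therefore decays at an asymptotic rate between $k/n$ and $3k/(2n)$ per layer. The bound (1) would allow a rate of $\log n+O(1)$.

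## A Proof of Proposition 3 (Basic Estimates)

For all $z\in\mathbb R^n$,
$$\|\Phi z\|\ge\sigma_j\|R_jz\|,\qquad\text{and}\qquad\|\Phi z\|\le\sigma_j\|z\|\ \text{ if }R_{j-1}z=0.\tag{8}$$

(i) Let $\nu\in N_x\cap\operatorname{span}(r_1,\dots,r_q)$ be a unit vector. For $w\in\mathbb R^n$ and $t\in T_x$ we have $\|R_q(w-t)\|\ge|\langle\nu,w-t\rangle|=|\langle\nu,w\rangle|$. Hence
$$\operatorname{dist}(\Phi w,\Phi T_x)\ge\sigma_q|\langle\nu,w\rangle|.\tag{9}$$
Insert this and $\|\Phi v\|\le\sigma_p$ into (4).

(ii) By (8), we have $\|\Phi(y-x)\|\le\sigma_j\|y-x\|$ and
$$\operatorname{dist}(\Phi(y-x),\Phi T_x)\ge\sigma_j\operatorname{dist}(R_j(y-x),R_jT_x).$$
Now apply (3).

(iii) Let $w$ be the component of $y-x$ in $N_x$. Formula (3) for the identity map gives $\|w\|\le\|y-x\|^2/(2\operatorname{rch}(M))$. So if $\|y-x\|\le h$, the quotient in (3) is at most $L_x/(l_x^2\operatorname{rch}(M))$. Otherwise it is at most $2/\|\Phi(y-x)\|\le2/(hl)$. ∎

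## B Proof of Theorem 4 (Reach in General Position)

### B.1 The lower bound

This step is valid for every $R$. Fix $x_0\in M$. Let $q$ be the least index in $\{1,\dots,k\}$ for which $R_q:T_{x_0}\to\mathbb R^q$ is not onto, and let $q=k$ if there is none. In either case $R_{q-1}$ maps $T_{x_0}$ onto $\mathbb R^{q-1}$.

Moreover, $R_{p_q}$ is injective on $T_{x_0}$. In the first case, $N_{x_0}$ meets $\operatorname{span}(r_1,\dots,r_q)$ nontrivially, so a unit kernel vector would give a $(p_q+1,q)$-hook. In the second case, $R_k$ is already injective on $T_{x_0}$.

Both properties are open, and short secants near $x_0$ are nearly parallel to $T_{x_0}$. So there are $h,\gamma>0$ such that every $x\in M$ within distance $h$ of $x_0$ satisfies the following.

- $\|R_{p_q}(y-x)\|\ge\gamma\|y-x\|$ for all $y\in M$ with $\|y-x\|\le h$.
- For each $w\in\mathbb R^n$ there is $t\in T_x$ with $R_{q-1}(w-t)=0$ and $\|t\|\le\|w\|/\gamma$.

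By (8), we may take $l_x=\gamma\sigma_{p_q}$ and $L_x=(1+1/\gamma)\sigma_q$. Finitely many such neighborhoods cover $M$, so $h$ and $\gamma$ can be chosen uniformly. They do not depend on $\Sigma$.

Finally, $R_b$ embeds the compact manifold $M$ and is therefore bi-Lipschitz on it. By (8), we may take $l=c\sigma_b$. Proposition 3(iii) now gives the lower bound in (5).

### B.2 Generic hooks

Fix $q\le k<p\le n$. We claim that for almost every $R$, if there is a $(p,q)$-hook, then $p-q\le k$ and there is a nondegenerate one.

Let $X$ be the manifold of triples $(x,v,\nu)$ with $v\in T_x$ and $\nu\in N_x$ of unit length. It has dimension $n+k-2$. Let $W$ be the manifold of orthonormal pairs in $\mathbb R^n$, of dimension $2n-3$. Let $Y\subset W$ consist of the pairs in $\operatorname{span}(e_p,\dots,e_n)\times\operatorname{span}(e_1,\dots,e_q)$. It has dimension $n-p+q-1$, and so codimension $n-2+(p-q)$.

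Since $O(n)$ acts transitively on $W$, the map
$$F:O(n)\times X\to W,\qquad F(R,x,v,\nu)=(Rv,R\nu),$$
is a submersion in the variable $R$ alone. Hence $I=F^{-1}(Y)$ is a manifold, and the projection $I\to X$ is a submersion. The fiber of the other projection $\pi:I\to O(n)$ over $R$ is the set of $(p,q)$-hooks of $(M,R)$.

By Sard's theorem, almost every $R$ is a regular value of $\pi$. Equivalently, $F(R,\cdot)$ is transverse to $Y$. The fiber is then either empty or a manifold of dimension $k-(p-q)$. This proves the first assertion.

For such an $R$, every hook has $\mathrm{II}_x\ne0$. Indeed, if $\mathrm{II}_x=0$, then moving $x$ and parallel transporting $v$ and $\nu$ leaves $(v,\nu)$ unchanged to first order. The differential of $F(R,\cdot)$ then has rank at most $n-2$, which is less than the codimension of $Y$. This contradicts transversality.

Let $D\subset X$ be the set where $\mathrm{II}_x\ne0$ but $\langle\nu,\mathrm{II}_x(v,v)\rangle=0$. Over each $x$, it is either empty or the zero set of a nonzero bihomogeneous polynomial in $(v,\nu)$. So $D$ is null in $X$, and its preimage $D'$ is null in $I$.

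Cover the regular points of $\pi$ by countably many charts in which $\pi$ is a coordinate projection, and apply Fubini's theorem. For almost every regular value $R$, the set $D'\cap\pi^{-1}(R)$ is null in $\pi^{-1}(R)$; for a zero-dimensional fiber, this means that it is empty. A nonempty fiber therefore contains a point outside $D'$, and this point is a nondegenerate hook.

### B.3 The upper bound

By B.2, almost every $R$ has $p_q\le k+q$ and a nondegenerate $(p_q,q)$-hook for each $q$. Proposition 3(i) gives $\operatorname{rch}(\Sigma RM)\le C\sigma_{p_q}^2/\sigma_q$.

If $b=p_k$, then $\sigma_b\ge\sigma_{p_k}^2/\sigma_k$ and we are done. Suppose that $b>p_k$. By B.1, $R_{b-1}$ is injective on every $T_x$. Since it does not embed $M$, there are $x\ne y$ with $R_{b-1}(y-x)=0$. If $R_b(y-x)=R_bt$ with $t\in T_x$, then $R_{b-1}t=0$. Hence $t=0$ and $R_bx=R_by$, which is impossible. So $(x,y)$ is a $b$-crossing, and Proposition 3(ii) gives $\operatorname{rch}(\Sigma RM)\le C\sigma_b$.

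The inequality $b\le2k+1$ is Whitney's argument. The secant and tangent directions of $M$ are smooth images of manifolds of dimension at most $2k$, so almost every subspace of codimension $2k+1$ avoids them. ∎

## C Proof of Proposition 5 (Hooks Forced by Topology)

Write $F_j=\operatorname{span}(r_1,\dots,r_j)$ and $Z=\mathbb P(TM)\times\mathbb P(F_q)$. At a point $(x,[v],[\nu])$ of $Z$, let $\mathcal L$ and $\mathcal K$ be the lines spanned by $v$ and $\nu$. Let $\mathcal K^\perp$ be the orthogonal complement of $\mathcal K$ in $F_{p-1}$, which has rank $p-2$. Orthogonal projections define a section of
$$\operatorname{Hom}(\mathcal K,TM)\oplus\operatorname{Hom}(\mathcal L,\mathcal K^\perp).$$
At a zero of this section, $\nu\perp T_x$ and $v\perp\mathcal K^\perp$. Then also $v\perp\nu$, so $v\perp F_{p-1}$. Thus every zero gives a $(p,q)$-hook, and it suffices to show that the top Stiefel–Whitney class of the bundle is nonzero [18].

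Put $y=w_1(\mathcal K)$ and $z=w_1(\mathcal L)$. Since $w(\mathcal K^\perp)=(1+y)^{-1}$, the top class is
$$\Big(\sum_{i=0}^kw_iy^{k-i}\Big)\Big(\sum_{j=0}^{p-2}y^jz^{p-2-j}\Big)\in H^*(\mathbb P(TM);\mathbb Z/2)[y]/(y^q).$$
Its coefficient of $y^{q-1}$ is
$$\sum_{i=k-q+1}^kw_i\,z^{(k-1)+(p-q-i)}.$$
Integration along the fibers of $\mathbb P(TM)\to M$ sends $z^{k-1+s}$ to $\bar w_s$, and to zero if $s<0$. So it sends this coefficient to the class in (6). This proves the first claim.

For $\mathbb{RP}^k$ with $k$ a power of $2$, we have $w=1+a+a^k$ and $\bar w=1+a+\dots+a^{k-1}$, where $a$ generates $H^1$ [18]. In particular $n\ge2k-1$. For $q\le k-1$ and $p=k+q$, the sum in (6) involves only indices $i\ge2$, so it equals $a^k\ne0$. Hence $p_q\ge k+q$, and Theorem 4 gives equality for almost every $R$. ∎

## D Proof of Proposition 6 (Worst Embeddings)

We first construct hooks and crossings that persist for all $R$ near the identity.

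**Curved discs.** For $1\le q\le k$, embed the closed unit ball $B^k$ by
$$f_q(u)=\Big(u_1,\dots,u_{q-1},\ \tfrac12\sum_{i=q}^ku_i^2,\ u_q,\dots,u_{k-1},\ u_1u_k,\dots,u_{q-1}u_k,\ u_k,\ 0,\dots,0\Big).$$
The quadratic sum is coordinate $q$, and the entry $u_k$ is coordinate $k+q$. Take as unknowns $u$, $a=e_q+\sum_{i<q}a_ie_i\in\mathbb R^n$, and $z=e_k+\sum_{i<k}z_ie_i\in\mathbb R^k$. Consider the $2k+q-2$ equations
$$a^TR\,Df_q(u)=0,\qquad (R\,Df_q(u)z)_j=0\quad(j<k+q,\ j\ne q).$$
When $R$ is the identity, their left sides are
$$a_i\ (i<q),\qquad u_i\ (i\ge q),\qquad z_i\ (i<k),\qquad u_i+z_iu_k\ (i<q).$$
These vanish at the origin, and their Jacobian there is invertible. By the implicit function theorem, there is a solution depending continuously on $R$ near the identity.

The equations imply $a^TR\,Df_q(u)z=0$, so coordinate $q$ of $R\,Df_q(u)z$ vanishes as well. Hence $x=f_q(u)$, together with the normalizations $v$ of $Df_q(u)z$ and $\nu$ of $R^Ta$, is a $(k+q,q)$-hook. At the identity, $\langle\nu,\mathrm{II}_x(v,v)\rangle=1$, so this quantity is at least $1/2$ nearby.

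**Flat discs.** In $\mathbb R^k\times\mathbb R^k\times\mathbb R\subset\mathbb R^n$, take $B^k\times\{0\}\times\{0\}$ and $\{0\}\times B^k\times\{1\}$. Their projections to $\mathbb R^{2k}$ meet transversally. So for $R$ near the identity they contain a $(2k+1)$-crossing with $\|y-x\|\le2$ and $\operatorname{dist}(R_{2k+1}(y-x),R_{2k+1}T_x)\ge1/2$.

**Assembly.** Let $U$ be a neighborhood of the identity on which all these statements hold. The images of the discs under $Q^{-1}$, for $Q\in O(n)$, serve every $R\in UQ$. Finitely many sets $UQ$ cover $O(n)$. Translate the resulting discs until they are disjoint, moving each pair of flat discs together. Hooks and crossings are unaffected.

Choose equally many disjoint closed discs in the given manifold, and map them onto ours. Since $n\ge2k+1$, the relative form of Whitney's embedding theorem [12, 24] extends this map to an embedding. For every $R$, its image $M$ has the hooks and the crossing above. Proposition 3(i) and (ii) complete the proof. ∎

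## E Proof of Theorem 7 (Reach Under Random Orientation)

In this appendix and the next, $c$ and $C$ denote positive constants depending only on $k$. Scale $M$ so that $\operatorname{rch}(M)=1$, and put
$$V=V(M),\qquad\theta=\delta/V,\qquad\Lambda=\log(2/\theta).$$
Let $S$ be the closure of the set of unit secants of $M$. It is symmetric and contains all unit tangent vectors.

### E.1 Covering numbers

We use three facts about a manifold of reach $1$.

- $\|\mathrm{II}_x\|\le1$, by (4).
- $\sin(\frac12\angle[T_x,T_y])\le\frac12\|x-y\|$ [4]. Thus each unit vector of $T_y$ is within $\|x-y\|$ of a unit vector of $T_x$.
- The part of $M$ that lies in the open ball $B(x,\sqrt2)$ and over the open unit ball of $T_x$ is a graph over that unit ball [17, Theorem 1].

Let $\phi(u)=x+u+g(u)$, with $g(u)\in N_x$, parametrize this graph for $\|u\|\le1/4$. By (3), $d=\|\phi(u)-x\|$ satisfies $d^2\le\|u\|^2+d^4/4$. As $d^2<2$, we get $d\le\sqrt2\|u\|$. The angle between $T_{\phi(u)}$ and $T_x$ is therefore less than $\pi/3$, so $\|D\phi\|\le2$. Also, $D^2\phi$ takes values in $N_x$, and its projection to $N_{\phi(u)}$ is $\mathrm{II}(D\phi,D\phi)$. Hence $\|D^2\phi\|\le8$.

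Center such charts at a maximal $\frac1{10}$-separated subset of $M$. The open balls of radius $\frac1{20}$ about its points are disjoint, and each contains volume at least $c$. So there are at most $CV$ charts. Any two points of $M$ within distance $\frac1{10}$ lie in a common chart.

It follows that, for $0<\varepsilon\le1$,
$$\text{the unit tangent bundle has an }\varepsilon\text{-net of size }CV\varepsilon^{-(2k-1)},\qquad S\text{ has one of size }CV^2\varepsilon^{-2k}.\tag{10}$$
The first claim is immediate from the charts. For the second, the direction of a secant of length at least $\frac1{10}$ is a Lipschitz function of its endpoints. A shorter secant, from $\phi(u)$ to $\phi(u+he)$ with $\|e\|=1$, has the direction of $\int_0^1D\phi(u+she)e\,ds$. This vector has norm at least $1$ and is Lipschitz in the $2k$ parameters $(u,h,e)$.

### E.2 The good event

Let $G$ be an $n\times n$ standard Gaussian matrix, with first $j$ rows $G_j$. Obtain $R$ by applying Gram–Schmidt to the rows of $G$. Then $R$ is Haar distributed, $\ker R_j=\ker G_j$, and
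$$\frac{\|G_jz\|}{\|G\|}\le\|R_jz\|\le\frac{\|G_jz\|}{\sigma_{\min}(G_j)}.\tag{11}$$

We use the following standard estimates. Here $g$ is a standard Gaussian vector and $\operatorname{wid}(D)=\mathbb E\sup_{z\in D}\langle g,z\rangle$.

- $\operatorname{wid}(D)\le C\int_0^{\operatorname{diam}D}\sqrt{\log\mathcal N(D,s)}\,ds$, where $\mathcal N$ is the covering number. The supremum exceeds its mean by more than $t\sup_D\|z\|$ with probability at most $e^{-t^2/2}$ [23].
- With probability at least $1-2e^{-t^2/2}$, every $v\in S$ satisfies $\sqrt{j-1}-\operatorname{wid}(S)-t\le\|G_jv\|\le\sqrt j+\operatorname{wid}(S)+t$ [11].
- With the same probability, the $j$ singular values of $G_j$ lie within $\sqrt j+t$ of $\sqrt n$ [6].

**Continuity.** Fix $0<\varepsilon\le2$. Apply the first estimate and (10) to $\{v-v':v,v'\in S,\ \|v-v'\|\le\varepsilon\}$, once for each row of $G_{2k+1}$. With probability at least $1-\delta/8$,
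$$\|G_{2k+1}(v-v')\|\le\omega(\varepsilon):=C_0\,\varepsilon\sqrt{\log\tfrac4{\theta\varepsilon}}\qquad(v,v'\in S,\ \|v-v'\|\le\varepsilon),\tag{12}$$
where $C_0\ge1$ depends only on $k$. We require (12) at the three scales
$$2,\qquad\varepsilon_1=c_0\theta^{9/8},\qquad\varepsilon_2=c_0\theta^{17/8},$$
with $c_0=c_0(k)\le1$ chosen below. Taking $v'=-v$ at the first scale gives $\|G_{2k+1}v\|\le C_0\sqrt\Lambda$ on $S$. Put $\eta=\omega(\varepsilon_1)\ge\varepsilon_1$.

**No secant is nearly annihilated.** We claim that, outside a further event of probability $\delta/8$,
$$\|G_{2k+1}v\|\ge\varepsilon_2\qquad\text{for all }v\in S.\tag{13}$$
Otherwise, by (12), some point $v'$ of an $\varepsilon_2$-net of $S$ has $\|G_{2k+1}v'\|\le2\omega(\varepsilon_2)$. By (10), this has probability at most
$$CV^2\varepsilon_2^{-2k}\,\omega(\varepsilon_2)^{2k+1}\le C\delta\,c_0\theta^{1/8}\log^{k+1/2}\tfrac4{\theta\varepsilon_2}.$$
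For small $c_0$, this is at most $\delta/8$, uniformly in $\theta$.

**No approximate hook has codimension $k+1$.** Let $\Pi_x$ be the orthogonal projection onto $T_x$. We claim that, outside a further event of probability $\delta/8$,
$$\max\big\{\|G_{k+q}v\|,\ \|\Pi_xG_q^Ta\|\big\}>2\eta\tag{14}$$
for all $q\le k$, all $x\in M$, and all unit vectors $v\in T_x$ and $a\in\mathbb R^q$.

Suppose that (14) fails at $(x,v,a)$. Choose nearby points $(x',v')$ and $a'$ in fixed $\varepsilon_1$-nets of the unit tangent bundle and of $S^{q-1}$. By (12), $\|G_{k+q}v'\|\le3\eta$. Each unit vector $t'\in T_{x'}$ is within $\varepsilon_1$ of a unit vector $t\in T_x$, so
$$|\langle a',G_qt'\rangle|\le|\langle a,G_qt\rangle|+\|G_q(t'-t)\|+\varepsilon_1C_0\sqrt\Lambda\le4\eta.$$

For a fixed net point, write $G_{k+q}|_{T_{x'}}$ in orthonormal bases that begin with $v'$ and with $(a',0)$. The result is a $(k+q)\times k$ standard Gaussian matrix. We have shown that all entries of its first row and first column are at most $4\eta$ in absolute value.

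There are $2k+q-1$ such entries, and at most $CV\varepsilon_1^{-(2k+q-2)}$ net points. The total probability is therefore at most
$$\sum_{q=1}^kCV\varepsilon_1^{-(2k+q-2)}(4\eta)^{2k+q-1}\le C\delta\,c_0\theta^{1/8}\log^{3k/2}\tfrac4{\theta\varepsilon_1}.$$
This too is at most $\delta/8$ for small $c_0$, which we now fix.

**The remaining rows.** By (10), $\operatorname{wid}(S)\le C\sqrt\Lambda$. Let $j_0=\lceil C\Lambda\rceil$ with $C$ large. Apply the second and third standard estimates with $t=\sqrt j/4$, and sum the failure probabilities over $j\ge j_0$. With probability at least $1-\delta/8$, for all $j_0\le j\le n$ and $v\in S$,
$$\tfrac12\sqrt j\le\|G_jv\|\le2\sqrt j,\qquad\sigma_{\min}(G_j)\ge\sqrt n-\tfrac54\sqrt j.\tag{15}$$
Finally, $\|G\|\le C\sqrt{n\Lambda}$ with probability at least $1-\delta/8$.

The failure probabilities add up to at most $7\delta/8$, and none of these events involves $\Sigma$. From now on we assume that they all hold.

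### E.3 Bounding the reach

Let $v\in S$. We first record that
$$\|R_jv\|^2\le C\Lambda\,j/n\qquad(1\le j\le n).\tag{16}$$
For $j_0\le j\le n/4$, (11) and (15) give $\|R_jv\|^2\le36j/n$. For $j>n/4$, the same bound is trivial. For $j<j_0$, use monotonicity in $j$ if $j_0\le n$, and $\|R_jv\|\le1$ otherwise.

Next, suppose that $\|G_pv\|\ge\gamma$ with $0<\gamma\le1$. By monotonicity and (15), $\|G_jv\|^2\ge\gamma^2j/(4j_0)$ for all $j\ge p$. So (11) gives $\|R_jv\|^2\ge c\gamma^2j/(\Lambda^2n)$ for these $j$.

Now fix $\Sigma$ and put $d_j=\sigma_j^2-\sigma_{j+1}^2\ge0$, with $\sigma_{n+1}=0$. Summation by parts gives
$$\|\Phi z\|^2=\sum_jd_j\|R_jz\|^2,\qquad n\bar\sigma_p^2\le\sum_{j\ge p}jd_j\le pn\bar\sigma_p^2.\tag{17}$$
Consequently, for $v\in S$ and $0<\gamma\le1$,
$$\|G_pv\|\ge\gamma\quad\Longrightarrow\quad\|\Phi v\|\ge c\gamma\bar\sigma_p/\Lambda.\tag{18}$$
By (13) and (18), $\Phi$ embeds $M$, and we may take $l=c\varepsilon_2\bar\sigma_{2k+1}/\Lambda$ in Proposition 3(iii).

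Fix $x\in M$. For $1\le j\le k$, let $\alpha_j=\min_{\|a\|=1}\|\Pi_xG_j^Ta\|$, the $j$th singular value of $G_j|_{T_x}$. Let $q$ be the least $j$ with $\alpha_j\le2\eta$, and let $q=k$ if there is none. Then $\|G_{k+q}v\|>2\eta$ for every unit vector $v\in T_x$. This follows from (14) in the first case, and from $\alpha_k>2\eta$ in the second.

Take $h=\varepsilon_1$. If $0<\|y-x\|\le h$, then by (3) the direction of $y-x$ is within $\varepsilon_1$ of a unit vector of $T_x$. By (12), its image under $G_{k+q}$ has norm at least $\eta\ge\varepsilon_1$. By (18), we may take
$$l_x=c\,\varepsilon_1\bar\sigma_{k+q}/\Lambda.$$

To find $L_x$, let $\|w\|=1$. If $q>1$, then $\alpha_{q-1}>\varepsilon_1$, so there is $t\in T_x$ with $G_{q-1}t=G_{q-1}w$ and $\|t\|\le C\sqrt{n\Lambda}/\varepsilon_1$. If $q=1$, take $t=0$. In both cases $R_j(w-t)=0$ for $j<q$. Write $s_j=\sqrt n\,\bar\sigma_j\ge\sigma_j$. By (16) and (17),
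$$\|\Phi(w-t)\|^2\le2\sum_{j\ge q}d_j\big(1+\|R_jt\|^2\big)\le2\sigma_q^2+C\Lambda\bar\sigma_q^2\|t\|^2\le C\Lambda^2s_q^2/\varepsilon_1^2.$$
Since also $\|\Phi w\|\le\sigma_1$, we may take $L_x=C\Lambda\varepsilon_1^{-1}\min\{\sigma_1,s_q\}$.

It remains to check that
$$\frac{\bar\sigma_{k+q}^2}{\min\{\sigma_1,s_q\}}\ge\frac{\bar\rho(\Sigma)}{4\sqrt k}.\tag{19}$$
This is clear if $\sigma_q\ge s_q/(2\sqrt k)$. Otherwise, let $j\le q$ be the least index with $\sigma_j<s_q/(2\sqrt k)$. Then
$$s_j^2-s_{k+q}^2\le2k\sigma_j^2\le s_j^2/2,$$
so $s_j^2\le2s_{k+q}^2$. The index $i=\max\{1,j-1\}$ satisfies $k+i\ge j$, and hence $\bar\sigma_{k+i}^2\le2\bar\sigma_{k+q}^2$. It also satisfies $\sigma_i\ge\min\{\sigma_1,s_q\}/(2\sqrt k)$. Since $\bar\rho(\Sigma)\le\bar\sigma_{k+i}^2/\sigma_i$, inequality (19) follows.

Proposition 3(iii) now yields
$$\operatorname{rch}(\Phi M)\ge c\,\min\Big\{\frac{\varepsilon_1\varepsilon_2}{\Lambda},\ \frac{\varepsilon_1^3}{\Lambda^3}\Big\}\,\bar\rho(\Sigma)\ge c\,\theta^4\bar\rho(\Sigma),$$
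where the last step uses $\Lambda\le C\theta^{-1/8}$. ∎

## F Proof of Theorem 8 (Sharpness for Every Spectrum)

Let $E=\mathbb R^{2k+1}\subset\mathbb R^n$, with orthogonal projection $\Pi_E$. Let $M_0\subset E$ be a $k$-sphere constructed as in Appendix D in dimension $2k+1$. It depends only on $k$. Let $K\subset M_0$ be the union of its curved discs. In this appendix, $T_x$ and $\mathrm{II}_x$ refer to $M_0$.

**Hooks of $M_0$.** Almost surely, $\Pi_Er_1,\dots,\Pi_Er_{2k+1}$ form a basis of $E$, so $\Phi=\Sigma R$ is injective on $E$. Orthonormalize this basis in order. By Appendix D, the resulting frame has a $(k+q,q)$-hook $(x,v,\nu')$ with $x\in K$, for each $q$.

The vector $v$ is orthogonal to $r_1,\dots,r_{k+q-1}$. The vector $\nu'$ is a multiple of $\Pi_E\nu$ for some unit vector $\nu\in\operatorname{span}(r_1,\dots,r_q)$, and $\nu\perp T_x$ because $T_x\subset E$. So $(x,v,\nu)$ is a $(k+q,q)$-hook of $(M_0,R)$ in $\mathbb R^n$.

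Put $\beta_j^2=\sum_{i\ge j}\sigma_i^2\|\Pi_Er_i\|^2$. Every unit vector $v\in E\cap\ker R_{j-1}$ has $\|\Phi v\|\le\beta_j$. Since $\mathbb E\beta_j^2=(2k+1)\bar\sigma_j^2$, Markov's inequality shows that with probability at least $1-\delta/2$,
$$\beta_j^2\le C\bar\sigma_j^2/\delta\qquad(k+1\le j\le2k+1).\tag{20}$$

**Choosing the bumps.** Let $\Omega$ be the compact set of triples $(x,v,e)$ with $x\in K$ and unit vectors $v\in T_x$, $e\in\mathbb R^n$. The function
$$g_R(x,v,e)=\frac{\operatorname{dist}\big(\Phi(\mathrm{II}_x(v,v)+e),\Phi T_x\big)}{\|\Phi v\|^2}$$
is almost surely continuous on $\Omega$. Evaluate it at a hook with the better of the two choices $e=\pm\nu$. By (9), $\max_\Omega g_R\ge\sigma_q/\beta_{k+q}^2$ for every $q$.

Fix a nonrandom dense sequence $(x_i,v_i,e_i)$ in $\Omega$ with distinct $x_i$. As $N\to\infty$, the maximum of $g_R$ over the first $N$ terms increases to $\max_\Omega g_R$ almost surely. So there is a nonrandom $N$ such that, with probability at least $1-\delta/2$,
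$$\max_{i\le N}g_R(x_i,v_i,e_i)\ge\frac12\max_q\frac{\sigma_q}{\beta_{k+q}^2}.\tag{21}$$

**The manifold.** Let $\chi$ be a fixed smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$H(z)=z+\frac12\sum_{i\le N}\|z-x_i\|^2\,\chi\big(\|z-x_i\|/r\big)\,e_i,\qquad M=H(M_0).$$
Choose $r$ so small that the closed balls of radius $r$ about the $x_i$ are disjoint and miss the flat discs. Then $\|DH-\mathrm{Id}\|\le Cr$ and $\|D^2H\|\le C$, independently of $n$ and $N$. Decrease $r$ so that $Cr\le1/2$.

Then $H$ is a diffeomorphism and $\operatorname{vol}_k(M)\le C$. By Taylor's formula and (3) for $M_0$, all $x,y\in M_0$ satisfy
$$\operatorname{dist}\big(H(y)-H(x),DH(x)T_x\big)\le C\|y-x\|^2\le4C\|H(y)-H(x)\|^2.$$
Hence $\operatorname{rch}(M)\ge c$, and $V(M)$ is bounded in terms of $k$.

**Conclusion.** By Theorem 4, $\Phi$ embeds $M$ almost surely. Assume (20) and (21). We have $H(x_i)=x_i$, $DH(x_i)=\mathrm{Id}$ and $D^2H(x_i)(v_i,v_i)=e_i$. So $M$ has tangent space $T_{x_i}$ at $x_i$, and its second fundamental form in the direction $v_i$ equals $\mathrm{II}_{x_i}(v_i,v_i)+e_i$ modulo $T_{x_i}$. By (4), (20) and (21),
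$$\operatorname{rch}(\Phi M)\le C\delta^{-1}\min_q\frac{\bar\sigma_{k+q}^2}{\sigma_q}.$$

Finally, $E\cap\ker R_{2k}\ne\{0\}$, so the least singular value of $\Phi|_E$ is at most $\beta_{2k+1}$. By Appendix D, the flat discs contain a $(2k+1)$-crossing for the right singular vectors of $\Phi|_E$. By the proof of Proposition 3(ii), this pair makes the quotient in (3) at least $c/\beta_{2k+1}$. The flat discs are unchanged in $M$, so
$$\operatorname{rch}(\Phi M)\le C\beta_{2k+1}\le C\delta^{-1}\bar\sigma_{2k+1}.$$
Together with $\operatorname{rch}(M)\ge c$, the last two bounds prove the theorem. ∎

## G Proof of Corollary 9 (Lyapunov Exponent of the Reach)

By Oseledets' theorem in the form given in [20], almost surely $(\Phi_t^T\Phi_t)^{1/2t}$ converges to a matrix $\Gamma$ with eigenvalues $e^{\lambda_i}$. Moreover, $t^{-1}\log\|\Phi_tr\|\to\lambda_i$ for every eigenvector $r$ of $\Gamma$ with eigenvalue $e^{\lambda_i}$.

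The law of $\Gamma$ is invariant under orthogonal conjugation. So, after enlarging the probability space if necessary, $\Gamma=R^Te^{D}R$, where $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $R$ is Haar distributed.

As in [14], write $\Phi_t=B_te^{tD}R$. The $i$th column of $B_t$ is $e^{-t\lambda_i}\Phi_tr_i$, which has norm $e^{o(t)}$. Also $|\det B_t|=e^{o(t)}$, by the convergence to $\Gamma$. Hence all singular values of $B_t$ are $e^{o(t)}$. Applying the first bound of (1) to $B_t$ and to $B_t^{-1}$ gives
$$\operatorname{rch}(\Phi_tM)=e^{o(t)}\operatorname{rch}(e^{tD}RM).$$
Theorem 4 with $\Sigma=e^{tD}$ now gives the limit. Its range follows from $k+1\le p_q\le k+q$ and $b\le2k+1$. For almost every $R$, the manifolds of Proposition 6 have $p_q=k+q$ and $b=2k+1$, while round spheres have $p_q=b=k+1$. ∎
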